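\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{One Completed Dataset for Every Test: Calibrated Imputation for\\ Causal Discovery with Incomplete Categorical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filling in missing values and then running ordinary conditional independence (CI) tests is the simplest route to causal discovery from incomplete data, and it is known to produce false edges. We ask whether the fault lies with current imputers or with the strategy itself. Fix a finite set of categorical variables, any class of missingness mechanisms, and any finite family of semialgebraic null hypotheses. We prove that each null can be tested from the incomplete data at rate $n^{-1/2}$ if and only if a \emph{single} completed dataset can keep \emph{every} valid complete-data test of every null calibrated, to any prescribed accuracy, while retaining power at that rate. The guarantee is uniform and needs neither faithfulness nor a pooling rule. When the probability of a complete row is bounded below, it covers all CI statements for data missing at random, and also under self-masking, where the data law need not be identified. The imputer may overwrite an arbitrarily small fraction of the rows. It overwrites none if, in every cell of the table, each variable is the only one missing with probability bounded below. We then determine the price. For data missing completely at random, a consistent imputer can be calibrated with the efficiency of listwise deletion, and no consistent calibrated imputer can guarantee more, even for the marginal independence of two variables. Finally, we show that consistent imputers must overwrite when both test variables are always observed, and that calibration becomes impossible with $2\log_2 n$ covariates.
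\end{abstract}

\section{Introduction}

Constraint-based causal discovery learns a graph from many CI tests run on the same data \citep{spirtes}. When entries are missing, it is tempting to complete the data once and hand the result to existing software. Any test and any search algorithm could then be used without modification, and the cost of imputation would be paid only once.

\citet{pairci} document how badly this can fail. They show that if imputation error creates conditional dependence, then every consistent test eventually rejects a true null, and they report false positive rates of 28--45\% under self-masking. Their remedy, PAIR-CI, redesigns the test and runs it on imputations that are cached across queries. Its guarantee for the hypothesis of scientific interest assumes a consistent imputer, and holds up to a caching residual that is measured but not bounded.

This leaves the underlying question open. \emph{Can any imputer produce one dataset on which all CI tests can be trusted?} There are three reasons for doubt. A single imputation is usually held to overstate the available information \citep{rubin}. Under self-masking, the law from which one would like to impute may not be identified. And one dataset must answer all queries at once: its dependences obey the algebraic relations among CI statements, whereas the verdicts of separate tests need not.

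We show that for categorical data all three obstacles can be overcome, and we identify what it costs. There are three contributions.

\begin{enumerate}[leftmargin=*]
\item \textbf{Whatever is testable at the parametric rate is testable after one imputation.} For a fixed table and an arbitrary class of mechanisms, root-$n$ testability of each null is equivalent to the existence of one imputer that calibrates all tests of all nulls and keeps root-$n$ power (Theorem~\ref{thm:main}). The imputer may overwrite a small fraction of the rows, and under a positivity condition it overwrites none. The result applies to self-masking, so imputation consistency is not necessary for calibration.
\item \textbf{The price of caching is exactly that of listwise deletion.} Under missingness completely at random (MCAR), the best efficiency that a consistent calibrated imputer can guarantee is the probability that a row is complete (Theorem~\ref{thm:price}). The bound applies even to a test that reads only two columns.
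\item \textbf{Both provisos are needed.} If the two test variables are always observed, no consistent imputer that preserves the observed entries is calibrated. If the number of covariates reaches $2\log_2 n$, calibration fails at every missing rate, even with majority voting over multiple imputations (Theorem~\ref{thm:barriers}).
\end{enumerate}

\section{Background and Related Work}

\paragraph{Inference after imputation.} The classical theory corrects the analysis: it draws several imputations and pools estimates or likelihood ratios \citep{rubin,mengrubin}. Validity depends on the relation between imputer and analyst \citep{meng} and on asymptotic linearity of the statistic \citep{robinswang}. Recent work judges an imputer by whether it reproduces the conditional law of the missing entries \citep{naf}. Doing so for all patterns requires the full law to be identified \citep{karvanen}. We leave the analysis uncorrected, allow arbitrary tests, and do not require identification.

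\paragraph{Incomplete data in causal discovery.} \citet{tu} correct test-wise deletion for conditionally independent indicators without self-masking, and \citet{witte} compare test-wise deletion with pooled tests. \citet{qiao} show that an indicator depending only on its own variable does not disturb test-wise deletion; Proposition~\ref{prop:classes}(c) is a quantitative form of that observation. These methods treat each query separately and do not produce a dataset that is safe for arbitrary procedures.

\paragraph{Related ideas.} Choosing imputed values to match prescribed totals is a device from survey statistics, where ``calibrated imputation'' has that meaning \citep{pannekoek}. Sample amplification \citep{axelrod} enlarges a sample while preserving its law, which for a fixed table allows only a vanishing proportional increase. We preserve only the null hypotheses that the law satisfies. \citet{drton} uses tangent cones of semialgebraic sets to study tests at singular points, and \citet{uhler} show that laws near several CI hypotheses are abundant. Our geometric lemmas hold uniformly near such points.

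\section{Method}

\subsection{Problem Setting}

\paragraph{Data.} The vector $X=(X_1,\dots,X_p)$ takes values in a finite product set $\cX$, and its law $P$ lies in the simplex $\Delta$. A \emph{mechanism} $\pi(r\mid x)$ is a conditional law for the response pattern $R\in\{0,1\}^p$. We observe $n$ independent copies of $(R,X_R)$, whose law is denoted $O_{P,\pi}$. The complete pattern is $\one$, and $r^j$ is the pattern in which only $X_j$ is missing.

\paragraph{Nulls.} A \emph{null} is a nonempty closed semialgebraic set $H\subseteq\Delta$. Examples are CI statements $X_A\indep X_B\mid X_C$, their conjunctions, and the models of directed acyclic graphs (DAGs). Throughout, $\cH$ is a finite family of nulls. We measure departure from a null in Hellinger distance:
\[
h(P,Q)=\|\sqrt P-\sqrt Q\|_2,\qquad d_H(P)=\min_{Q\in H}h(P,Q).
\]
For local alternatives to a CI statement at a strictly positive law, the limit of $4n\,d_H(P)^2$ is the noncentrality parameter of the $\chi^2$ and $G$-tests.

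\paragraph{Imputers.} An \emph{imputer} is a randomized map from the incomplete data to a dataset $\hat D_n\in\cX^n$. It \emph{overwrites} a row if it changes an observed entry of that row, and it is \emph{strict} if it never does so. We write $\hat Q_n$ for the empirical law of $\hat D_n$.

A \emph{complete-data test} is any function $\phi\colon\cX^n\to[0,1]$. Its size for $H$ is $\sup_{Q\in H}\E_{Q^n}\phi$. The \emph{excess size} of an imputer at $(P,\pi)$, for $P\in H$, is
\begin{equation}\label{eq:excess}
\sup_\phi\Big\{\E\,\phi(\hat D_n)-\sup_{Q\in H}\E_{Q^n}\phi\Big\}.
\end{equation}
Excess size at most $\eps$ means that every level-$\alpha$ test has level $\alpha+\eps$ after imputation, for every $\alpha$.

For asymptotic statements with a given mechanism, call a sequence $P_n$ \emph{regular} if it converges to a strictly positive law. A sequence of imputers is \emph{calibrated for $H$} if its excess size tends to zero along every regular sequence in $H$. It is \emph{consistent} if $\hat Q_n-P_n\to0$ in probability along every regular sequence.

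\subsection{Imputation Procedure}\label{sec:procedure}

The inputs are a class $\Pi$ of mechanisms, the family $\cH$, and a small number $\gamma>0$. The rows are shuffled before the following steps and restored to their order afterwards.

\paragraph{Step 1: Any compatible model.} Let $\hat O$ be the empirical law of the incomplete rows. Choose any $(\hat P,\hat\pi)\in\Delta\times\Pi$ with $h(O_{\hat P,\hat\pi},\hat O)\le1/(\gamma\sqrt n)$, or an arbitrary pair if there is none. The law $\hat P$ need not be close to $P$.

\paragraph{Step 2: Contraction.} Sampling error leaves $\hat P$ at distance of order $n^{-1/2}$ from the true nulls, and a complete-data test would read this error as signal. We must remove it without knowing which nulls are true.

Projecting onto all plausible nulls does not work. Take a binary Markov chain $X_1-X_2-X_3$ in which both adjacent correlations equal $n^{-1/4}$. Then $X_1\indep X_3\mid X_2$ holds, and $X_1\indep X_3$ holds to within sampling error. A binary law satisfying both statements makes $X_2$ independent of $X_1$ or of $X_3$, which erases an easily detected edge. If we instead multiply both correlations by a small constant, both edges survive and the distance to $X_1\indep X_3$ shrinks. A move of this kind always exists.

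\begin{lemma}[Simultaneous contraction]\label{lem:contract}
There is a constant $\kappa=\kappa(\cH)$ with the following property. For every $\eta\in(0,1/2]$ and $P\in\Delta$ there is $Q\in\Delta$ with $h(P,Q)\le\eta$ such that, for all $H\in\cH$,
\[
d_H(Q)\ge\eta^\kappa d_H(P),\qquad\text{and}\qquad d_H(Q)\le\eta\,d_H(P)\ \text{ if }\ d_H(P)\le\eta^\kappa .
\]
\end{lemma}

Let $Q$ be the law that Lemma~\ref{lem:contract} assigns to $\hat P$ with $\eta=\gamma^2$.

\paragraph{Step 3: Target table.} Draw a contingency table $T\sim\mathrm{Multinomial}(n,Q)$.

\paragraph{Step 4: Filling in.} Complete each row provisionally by a draw from the conditional law of $X$ given $(R,X_R)$ under $(\hat P,\hat\pi)$, using any completion where that law is undefined. If the resulting table is within $6\gamma n$ of $T$ in $\ell_1$ distance, edit it so that it equals $T$ (Lemma~\ref{lem:edit}). Otherwise return the provisional data.

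\section{Theoretical Foundations and Guarantees}

All proofs are in the appendices.

\begin{theorem}[Completeness of impute-then-test]\label{thm:main}
Fix $\cX$, a finite family $\cH$ of nulls, and any class $\Pi$ of mechanisms. The following are equivalent.
\begin{enumerate}[leftmargin=*]
\item[(T)] There is $K_0$ such that, for every $H\in\cH$ and $n$, some test based on the incomplete data rejects with probability at most $1/3$ when $P\in H$ and at least $2/3$ when $\sqrt n\,d_H(P)\ge K_0$, for all $\pi\in\Pi$.
\item[(I)] There is $K$ such that, for every $\eps\in(0,1/2]$ and $n\ge\eps^{-K}$, one imputer, overwriting at most $\eps n$ rows, satisfies the following for all $P\in\Delta$, $\pi\in\Pi$ and $H\in\cH$:
\begin{enumerate}
\item[(a)] if $P\in H$, its excess size is at most $\eps$;
\item[(b)] if $\sqrt n\,d_H(P)\ge\eps^{-K}$, every complete-data test $\phi$ satisfies
\[
\E\,\phi(\hat D_n)\ge\inf\big\{\E_{Q^n}\phi:\sqrt n\,d_H(Q)\ge1/\eps\big\}-\eps .
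\]
\end{enumerate}
\end{enumerate}
Moreover, suppose (T) holds and $0<b\le1$. If (a) and (b) are required only for pairs with
\begin{equation}\label{eq:positive}
P(x)\,\pi(r^j\mid x)\ge b\qquad\text{for all }x\text{ and }j,
\end{equation}
then the imputer can be taken to be strict, with $K$ depending on $b$.
\end{theorem}

\paragraph{Proof sketch.} Condition (T) forces any two models with nearly the same observed law to have comparable distances to each null, even when their data laws are far apart. So $\hat P$ is within $O(n^{-1/2})$ of the true nulls and far from the clearly false ones. Contraction makes the first distances a small multiple of $n^{-1/2}$ and keeps the second large. Steps 3 and 4 turn the data into an exact sample from $Q$ with high probability. Lemma~\ref{lem:contract} is proved by contradiction: counterexamples would form a semialgebraic curve, and moving along that curve is itself the required contraction.

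\begin{proposition}[Testable classes]\label{prop:classes}
Fix $b>0$ and consider mechanisms with $\pi(\one\mid x)\ge b$ for all $x$. Condition (T) holds for each of the following classes:
\begin{enumerate}[leftmargin=*,nosep]
\item[(a)] missing at random, meaning that $\pi(r\mid x)$ depends on $x$ only through $x_r$, with any $\cH$;
\item[(b)] $\pi(r\mid x)=\prod_j\pi_j(r_j\mid x_{-j})$, with any $\cH$;
\item[(c)] self-masking, $\pi(r\mid x)=\prod_j\pi_j(r_j\mid x_j)$, with $\cH$ the family of all CI statements.
\end{enumerate}
\end{proposition}

Class (b) contains the mechanisms of \citet{tu}, and class (c) is the type of mechanism under which \citet{pairci} observe the largest failures. There is no conflict with their Proposition~1, which assumes that imputation creates spurious dependence. Theorem~\ref{thm:main} shows that an imputer can avoid doing so even when it cannot learn $P$.

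\begin{corollary}[Causal discovery]\label{cor:pc}
Let $\Pi$ be one of the classes in Proposition~\ref{prop:classes}, let $\cH$ consist of all CI statements, and let $a_n\to\infty$. There are imputers, overwriting $o(n)$ rows, whose excess size tends to zero uniformly over $\cH$, $P$ and $\pi$. On their output, the PC algorithm with a test that thresholds $d_H(\hat Q_n)$ recovers the Markov equivalence class with probability tending to one. This holds uniformly over $\Pi$ and over laws that are Markov and faithful to a DAG and whose nonzero distances $d_H(P)$ are at least $a_n/\sqrt n$.
\end{corollary}

Theorem~\ref{thm:main} gives the optimal rate but no constant. Under MCAR we can find the constant. Write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\begin{theorem}[The price of caching]\label{thm:price}
Let $\pi(r)$ be a known MCAR mechanism with $\rho=\pi(\one)>0$ and $\pi(r^j)>0$ for all $j$.
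\begin{enumerate}[leftmargin=*]
\item[(i)] For every $\cH$ there are strict imputers that are consistent and calibrated for every $H\in\cH$. Along each regular sequence $P_n$, the dataset $\hat D_n$ is within $o(1)$ in total variation of an i.i.d.\ sample from a random law $Q_n$ such that, for every $H\in\cH$ and $a\in[0,\infty]$,
\[
n\,d_H(P_n)^2\to a\quad\Longrightarrow\quad n\,d_H(Q_n)^2\to\rho\,a\ \text{ in probability.}
\]
\item[(ii)] Let $\cX=\{\pm1\}^p$, $p\ge3$ and $C=\{3,\dots,p\}$. Let $\nu$ be a strictly positive law for $X_{-1}$ with $\E_\nu X_2=0$. For $t>0$ put
\[
P_n(x)=\tfrac12\nu(x_{-1})\Big(1+\frac{t\,x_1x_2}{\sqrt n}\Big),\qquad
e(\nu)=\sum_{r:\,r_1=r_2=1}\pi(r)\,\frac{\E_\nu[\E_\nu(W\mid X_{r\setminus1})^2]}{\E_\nu W^2},
\]
where $W=X_2-\E_\nu(X_2\mid X_C)$ and $X_{r\setminus1}$ denotes the variables other than $X_1$ observed in pattern $r$. Consider any consistent imputers that are calibrated for both $X_1\indep X_C\mid X_2$ and $X_1\indep X_2\mid X_C$. Under $P_n$, their output is within $o(1)$ in total variation of an i.i.d.\ sample from a random law $Q_n$ with
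\[
n\,d_{H_0}(Q_n)^2\le e(\nu)\,n\,d_{H_0}(P_n)^2+o_P(1),\qquad H_0=\{X_1\indep X_2\}.
\]
Every level-$\alpha$ complete-data test of $H_0$ applied to this output has limiting power at most $\Phi(t\sqrt{e(\nu)}-z_\alpha)$. Finally, $\inf_\nu e(\nu)=\rho$.
\end{enumerate}
\end{theorem}

The factor $\rho$ in part (i) is that of listwise deletion, and part (ii) shows that it cannot be improved. Test-wise deletion attains the factor $\Pr(R_1=R_2=1)$ for the same hypothesis. With twenty variables, each missing independently with probability $0.2$, the two factors are about $0.012$ and $0.64$.

The loss is caused by sharing one dataset among queries: part (i) applied to columns 1 and 2 alone attains the test-wise factor. A shared dataset must respect the true statement $X_1\indep X_C\mid X_2$. Any marginal dependence between $X_1$ and $X_2$ that it displays then reappears as dependence given $X_C$, and the incomplete data can justify very little of that.

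\begin{theorem}[Two barriers]\label{thm:barriers}
Let $Y$ and $Z$ be always observed, and let every other variable be observed independently with probability $q\in(0,1)$.
\begin{enumerate}[leftmargin=*]
\item[(i)] Suppose there is one other variable $X$, and each variable has at least two levels. No consistent sequence of imputers that overwrites $o_P(\sqrt n)$ rows is calibrated for $Y\indep Z\mid X$.
\item[(ii)] Suppose all variables are binary. For a suitable $k=k(n)$, at most $2\log_2n$ for large $n$, there are complete-data tests, with sizes tending to zero, of
\[
H_1\colon\ Y,X_1,\dots,X_k\text{ are mutually independent},\qquad H_2\colon\ Y\indep Z\mid X_1,\dots,X_k
\]
that have the following property. Take any procedure that returns an odd number of completed datasets, each overwriting at most $n/10$ rows, and decide each hypothesis by majority vote. Then for some $P$, one of the two hypotheses is true and is rejected with probability at least $1/2-o(1)$.
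\end{enumerate}
\end{theorem}

Part (i) concerns the standalone setting of \citet{pairci}, with a known MCAR mechanism and no misspecification. Together with Theorem~\ref{thm:price}(i) it has a surprising consequence. If $Y$ and $Z$ are also masked independently, at any positive rate, strict consistent calibrated imputation becomes possible.

\paragraph{Scope.} The positive results concern categorical data on a fixed table, and the class $\Pi$ must be specified. They are existence results: we give neither a bound on $K$ nor a practical algorithm for Step~2. The completed data are valid for testing the nulls in $\cH$, and we make no claim about confidence intervals for effect sizes. The negative results concern calibration of all tests, so a particular textbook test may remain valid where they apply. They do not restrict methods that change the test, such as Rubin's rules or PAIR-CI.

\section{Discussion and Conclusion}

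For a fixed categorical table, imputing first and testing second can be made valid whenever root-$n$ testing is possible at all. The imputer need not recover the law of the missing values. It must preserve the position of the data law relative to the null hypotheses and supply the right amount of sampling noise.

A dataset that is safe for every analyst nevertheless has a cost. If it is consistent, it can promise no more efficiency under MCAR than the complete cases, and in high dimensions it may not exist. These limits give a formal reason to build missingness into the test, as \citet{pairci} do. Whether a version of Theorem~\ref{thm:main} holds for smooth continuous models remains open.

\appendix
\section{Notation and Standard Tools}

Let $m=2^p|\cX|$, which bounds the number of cells in every table below. Let $\Delta_b$ be the set of laws whose cell probabilities are all at least $b$.

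\paragraph{Hellinger distance.} The distance $h$ does not increase under Markov kernels. For laws $A,B$ we have $\|A-B\|_1\le2h(A,B)$ and $\TV(A^n,B^n)\le\sqrt n\,h(A,B)$. If $\hat A$ is the empirical law of $n$ independent draws, not necessarily identically distributed, and $A=\E\hat A$, then
\begin{equation}\label{eq:emp}
\E\,h(\hat A,A)^2\le m/n,\qquad\E\|\hat A-A\|_1\le\sqrt{m/n}.
\end{equation}
Both bounds follow from $\mathrm{Var}\,\hat A(x)\le A(x)/n$.

\paragraph{Semialgebraic sets.} We use three facts \citep{bcr,vdm}.
\begin{enumerate}[leftmargin=3em,nosep]
\item[(S1)] A set defined from semialgebraic sets by a first-order formula is semialgebraic. In particular, $h$ and $d_H$ are semialgebraic functions. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals.
\item[(S2)] A semialgebraic family of nonempty sets has a semialgebraic selection.
\item[(S3)] A semialgebraic function of $\delta\in(0,\delta_0)$ either vanishes for all small $\delta$ or is asymptotic to $a\delta^{s}$ as $\delta\to0$, with $a\ne0$ and $s$ rational. In particular, it converges if it is bounded.
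\end{enumerate}

\paragraph{Local power.} Suppose laws $A_n,B_n$ on a finite set converge to the same strictly positive law, and $4n\,h(A_n,B_n)^2\to\sigma^2$. Asymptotic normality of the log-likelihood ratio and the Neyman--Pearson lemma \citep[Chapters 7 and 15]{vdv} give, for any randomized tests $\phi_n$,
\begin{equation}\label{eq:np}
\E_{A_n^n}\phi_n\le\Phi(z)+o(1)\quad\Longrightarrow\quad\E_{B_n^n}\phi_n\le\Phi(z+\sigma)+o(1).
\end{equation}
We apply this to observed laws under MCAR. If two data laws converge to a strictly positive $P_0$ and differ by $P_0\,g/\sqrt n+o(n^{-1/2})$, then their observed laws have
\begin{equation}\label{eq:info}
\sigma^2=\sum_r\pi(r)\,\E_{P_0}\big[\E_{P_0}(g\mid X_r)^2\big].
\end{equation}

The next lemma is an instance of the classical duality between tests and mixtures \citep{kraft}.

\begin{lemma}[Calibration means mixture]\label{lem:mix}
Suppose a sequence of imputers is consistent and calibrated for $H$. Let $P_n\in H$ converge to a strictly positive $P_0$. Then the law of $\hat D_n$ is within $o(1)$ in total variation of $\int Q^n\,d\mu_n(Q)$, for probability measures $\mu_n$ on $H$ whose supports shrink to $P_0$.
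\end{lemma}

\begin{proof}
The tests form a compact convex set, and so do the mixtures $\int Q^nd\mu$ over $H$. By the minimax theorem, \eqref{eq:excess} equals the least total variation distance from the law of $\hat D_n$ to such a mixture. Take minimizers $\mu_n$. By consistency, the empirical law converges in probability to $P_0$ under these mixtures. By \eqref{eq:emp}, $\mu_n$ therefore concentrates at $P_0$. Conditioning $\mu_n$ on slowly shrinking neighborhoods of $P_0$ changes the mixtures by $o(1)$.
\end{proof}

\begin{lemma}[Editing]\label{lem:edit}
Let a completion that preserves the observed entries have table $\tilde T$. Let $T$ be another table with total $n$, and put $u=\|T-\tilde T\|_1/2$. Then $T$ can be reached by changing $u$ rows. It can be reached without overwriting if, for all $x$ and $j$, at least $u$ rows have pattern $r^j$ and are completed as $x$.
\end{lemma}

\begin{proof}
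We must move $u$ units from surplus cells to deficit cells, which proves the first claim. For the second, route each unit along a path that changes each coordinate at most once. Consider a step from $x$ to a cell that differs in coordinate $j$. Take an unused row with pattern $r^j$ that was completed as $x$, and change its imputed entry. Each unit uses at most one row for each pair $(x,j)$, so the rows do not run out.
\end{proof}

\section{Geometry of Semialgebraic Nulls}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Say that $Q\in\Delta$ is an \emph{$(\eta,\delta)$-contraction} of $P$ if $h(P,Q)\le\eta$ and, for all $H\in\cH$,
\[
d_H(Q)\ge\delta\,d_H(P),\qquad d_H(P)\le\delta\ \Longrightarrow\ d_H(Q)\le\eta\,d_H(P).
\]
Call $(\eta,\delta)$ \emph{good} if every $P\in\Delta$ has such a contraction. Goodness is preserved when $\delta$ decreases or $\eta$ increases.

\textbf{Step 1: Every $\eta>0$ has a good $\delta>0$.} Suppose not. By (S1) and (S2) there is a semialgebraic curve $P(\delta)$, $0<\delta<1$, such that $P(\delta)$ has no $(\eta,\delta)$-contraction. By (S3) the curve converges as $\delta\to0$. Each bounded function $f_H(\delta)=d_H(P(\delta))$ either vanishes near zero or satisfies $f_H(\delta)\sim a_H\delta^{s_H}$ with $a_H>0$ and $s_H\ge0$.

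Since $\cH$ is finite, we can choose $\lambda\in(0,1)$ with $\lambda^{s_H}<\eta$ whenever $s_H>0$. We claim that $Q=P(\lambda\delta)$ is an $(\eta,\delta)$-contraction of $P(\delta)$ for small $\delta$. The bound $h(P(\delta),Q)\le\eta$ follows from convergence of the curve. If $f_H$ vanishes near zero, both conditions for $H$ hold trivially. Otherwise
\[
f_H(\lambda\delta)/f_H(\delta)\to\lambda^{s_H}>0,
\]
so this ratio eventually exceeds $\delta$. If $s_H>0$, the ratio is also eventually below $\eta$. If $s_H=0$, then eventually $f_H(\delta)>\delta$ and the implication is vacuous. The claim follows, and it contradicts the choice of the curve.

\textbf{Step 2: Polynomial dependence.} Let $\delta^*(\eta)$ be the supremum of the $\delta\le1$ for which $(\eta,\delta)$ is good. This function is positive, nondecreasing and, by (S1), semialgebraic. By (S3) it exceeds a power of $\eta$ on some interval $(0,\eta_0]$. On $[\eta_0,1/2]$ it is at least $\delta^*(\eta_0)$. Hence $\delta^*(\eta)>\eta^\kappa$ on $(0,1/2]$ for large $\kappa$, and $(\eta,\eta^\kappa)$ is good.
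\end{proof}

For the exact constant we need a finer statement. It says that the configuration of nulls seen from any point at a small scale $\delta$ reappears, from a nearby point, at scale $\lambda\delta$.

\begin{lemma}[Self-similarity]\label{lem:similar}
Fix $b,\eps>0$ and $\lambda\in(0,1]$. Let $\mathcal U$ be the set of $u\in\mathbb R^{\cX}$ with $\sum_xu(x)=0$ and $\|u\|_2\le1/\eps$, and define
\[
F_H(P,\delta,u)=\min\{1/\eps,\ d_H(P+\delta u)/\delta\}.
\]
For all sufficiently small $\delta$ and every $P_0\in\Delta_b$ there is $P_1\in\Delta_b$ with $\|P_1-P_0\|_2\le\eps$ and
\[
|F_H(P_1,\lambda\delta,u)-F_H(P_0,\delta,u)|\le\eps\qquad\text{for all }H\in\cH,\ u\in\mathcal U.
\]
\end{lemma}

\begin{proof}
Restrict to $\delta\le b\eps/2$. Then $P+\delta u\in\Delta_{b/2}$ for $P\in\Delta_b$ and $u\in\mathcal U$. So $F_H$ is Lipschitz in $u$, with a constant depending only on $b$.

The set of $\delta$ for which the conclusion fails is semialgebraic. If it accumulates at zero, it contains an interval $(0,\delta_0)$, and (S2) gives a semialgebraic curve $P(\delta)\in\Delta_b$ of counterexamples. By (S3), the curve converges, and so does $F_H(P(\delta),\delta,u)$ for each fixed $H$ and $u$. The Lipschitz bound makes this convergence uniform on the compact set $\mathcal U$. Thus $P_1=P(\lambda\delta)$ satisfies the conclusion for $P_0=P(\delta)$ when $\delta$ is small, a contradiction.
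\end{proof}

\section{Proofs of Theorem~\ref{thm:main}, Proposition~\ref{prop:classes} and Corollary~\ref{cor:pc}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (T), and put $\Lambda=6\max(K_0,1)$.

\textbf{Step 1: Testability implies stability.} Let $O=O_{P,\pi}$ and $O'=O_{P',\pi'}$ with $\pi,\pi'\in\Pi$. We show that, for every $H\in\cH$,
\begin{equation}\label{eq:stable}
d_H(P)\le\Lambda\,\{h(O,O')+d_H(P')\}.
\end{equation}
First let $P'\in H$, and write $\omega=h(O,O')$. If $\sqrt N\omega\le1/4$, the rejection probabilities of any test on $N$ rows differ by less than $1/3$ under $O$ and $O'$. By (T), $\sqrt N\,d_H(P)<K_0$. For $\omega=0$ this gives $d_H(P)=0$. For $0<\omega\le1/4$, the choice $N=\lfloor(4\omega)^{-2}\rfloor$ gives $d_H(P)\le6K_0\omega$. For $\omega>1/4$ we have $d_H(P)\le\sqrt2\le6\omega$.

For general $P'$, apply this case to a nearest point $P''\in H$, and use $h(O_{P'',\pi'},O')\le h(P'',P')=d_H(P')$.

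\textbf{Step 2: The position of $Q$.} Run the procedure of Section~\ref{sec:procedure} with $\gamma=\eps/(4m+2\Lambda)$. Since $\eps\le1/2$, we can choose $K$, independent of $\eps$, so that $n\ge\eps^{-K}$ implies
\[
n\ge\gamma^{-4},\qquad\frac{2\Lambda}{\gamma\sqrt n}\le\gamma^{2\kappa},\qquad\gamma^{2\kappa}\Big(\frac{\eps^{-K}}{\Lambda}-\frac2\gamma\Big)\ge\frac1\eps .
\]
Let $G$ be the event $h(\hat O,O_{P,\pi})\le1/(\gamma\sqrt n)$. By \eqref{eq:emp}, it fails with probability at most $m\gamma^2$. On $G$ the true pair is eligible in Step~1 of the procedure, so $h(O_{\hat P,\hat\pi},O_{P,\pi})\le2/(\gamma\sqrt n)$. Apply \eqref{eq:stable} in each direction, and then Lemma~\ref{lem:contract}. On $G$ this gives
\begin{align}
P\in H&\ \Longrightarrow\ \sqrt n\,d_H(\hat P)\le2\Lambda/\gamma\ \Longrightarrow\ \sqrt n\,d_H(Q)\le2\Lambda\gamma,\label{eq:null}\\
\sqrt n\,d_H(P)\ge\eps^{-K}&\ \Longrightarrow\ \sqrt n\,d_H(\hat P)\ge\eps^{-K}/\Lambda-2/\gamma\ \Longrightarrow\ \sqrt n\,d_H(Q)\ge1/\eps.\label{eq:alt}
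\end{align}

\textbf{Step 3: The target table is reached.} Let $\hat\theta(x,r)=\hat P(x)\hat\pi(r\mid x)$. Let $\tilde\theta$ be the joint empirical law of the provisionally completed rows and their patterns. The completion kernel maps $O_{\hat P,\hat\pi}$ to $\hat\theta$, and maps $\hat O$ to the conditional mean of $\tilde\theta$. On $G$, that mean is therefore within $2/(\gamma\sqrt n)\le2\gamma$ of $\hat\theta$ in $\ell_1$.

By \eqref{eq:emp} and Markov's inequality, outside an event of probability $m\gamma^2+2\sqrt m\,\gamma\le3m\gamma$ we have
\[
\|\tilde\theta-\hat\theta\|_1\le3\gamma,\qquad\|T/n-Q\|_1\le\gamma .
\]
Also $\|Q-\hat P\|_1\le2\gamma^2$. The provisional table is then within $6\gamma n$ of $T$, and Lemma~\ref{lem:edit} reaches $T$ by changing at most $3\gamma n\le\eps n$ rows.

\textbf{Step 4: Size and power.} The shuffled input is independent of the shuffle. So, given $Q$, $T$ and the success of the edit, the output is a uniformly ordered dataset with table $T$. Such a dataset is an i.i.d.\ sample from $Q$ when $T\sim\mathrm{Multinomial}(n,Q)$. Hence, for every test $\phi$,
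\[
\big|\E\,\phi(\hat D_n)-\E[\E_{Q^n}\phi]\big|\le3m\gamma .
\]
If $P\in H$, then by \eqref{eq:null} the quantity $\E_{Q^n}\phi$ exceeds the size of $\phi$ by at most $2\Lambda\gamma$ on $G$. The excess size is at most $(4m+2\Lambda)\gamma=\eps$, which is (a). In the same way \eqref{eq:alt} gives (b).

\textbf{Step 5: Strict imputation.} Replace $\gamma$ by $b\gamma$, which is at most $b/6$, and choose $(\hat P,\hat\pi)$ among pairs satisfying \eqref{eq:positive}. Steps 2--4 are unchanged, with $K$ now depending on $b$. On the event of Step~3, $\tilde\theta(x,r^j)\ge b-3\gamma\ge3\gamma$ for all $x$ and $j$. So the edit can be made without overwriting, by Lemma~\ref{lem:edit}. When it cannot, we return the provisional data.

\textbf{Step 6: (I) implies (T).} Consider the complete-data test that rejects when
\begin{equation}\label{eq:disttest}
\sqrt n\,d_H(\hat Q_n)\ge1/(2\eps).
\end{equation}
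By \eqref{eq:emp}, its size is at most $4m\eps^2$, and its power is at least $1-4m\eps^2$ against every $Q$ with $\sqrt n\,d_H(Q)\ge1/\eps$. Fix $\eps$ with $4m\eps^2+\eps\le1/3$, and apply this test after the imputer. This gives (T) with $K_0=2\eps^{-K}$. For $n<\eps^{-K}$ there are no alternatives to detect, because $d_H\le\sqrt2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:classes}]
Write $\omega=h(O_{P,\pi},O_{P',\pi'})$. It suffices to find $L$ with $d_H(P)\le L\omega$ whenever $P'\in H$. Indeed, reject when $\hat O$ is farther than $\sqrt{3m/n}$ from every observed law allowed by the null. By \eqref{eq:emp}, this test satisfies (T) with any $K_0>2L\sqrt{3m}$. Below, primes denote quantities computed from $(P',\pi')$.

\emph{(a)} Here $O_{P,\pi}(r,x_r)=\pi(r\mid x_r)P(x_r)$. Apply $\sqrt{\pi\pi'}\le(\pi+\pi')/2$ in the identity $h(A,B)^2=2-2\sum\sqrt{AB}$. This gives
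\[
\omega^2\ge\tfrac12h(O_{P,\pi},O_{P',\pi})^2+\tfrac12h(O_{P,\pi'},O_{P',\pi'})^2\ge b\,h(P,P')^2,
\]
where the last step keeps only the complete pattern.

\emph{(b)} Fix $x$. Put $w_j=\pi_j(1\mid x_{-j})$, $w=\prod_jw_j$ and $c_j=\Pr(R_{-j}=\one,X_{-j}=x_{-j})$. The numbers $P(x)w$, $c_j$ and $w_jc_j$ are probabilities of observable events. The square root of each is therefore within $\omega$ of its primed counterpart. It follows that $\sqrt{c_j}\,|\sqrt{w_j}-\sqrt{w_j'}|\le2\omega$. Since $c_j\ge bP(x)$ and $w'\ge b$,
\[
\sqrt b\,\big|\sqrt{P(x)}-\sqrt{P'(x)}\big|\le\omega+\sqrt{P(x)}\sum_j\big|\sqrt{w_j}-\sqrt{w_j'}\big|\le\omega+2p\,\omega/\sqrt b .
\]
Hence $h(P,P')\le\sqrt m\,(2p+1)\,\omega/b$.

\emph{(c)} Let $H$ be $X_A\indep X_B\mid X_C$, and put $S=A\cup B\cup C$ and $w(x_S)=\prod_{j\in S}\pi_j(1\mid x_j)\ge b$. The measure $P_Sw$ gives the probabilities of the disjoint observable events $\{R_S=\one,X_S=x_S\}$. With $\mu=P'_Sw'/w$ we therefore have
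\[
\|\sqrt{P_S}-\sqrt\mu\|_2\le\omega/\sqrt b .
\]
Because $w'/w$ is a product of functions of single variables, $\mu$ factors into a function of $(x_A,x_C)$ and a function of $(x_B,x_C)$. Normalizing $\mu$ at most doubles the distance above. Extending the normalized law by $P(\,\cdot\mid x_S)$ gives a member of $H$ within $2\omega/\sqrt b$ of $P$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pc}]
Apply Theorem~\ref{thm:main} with $\eps_n=\min(a_n,n)^{-1/K}$, and use the test \eqref{eq:disttest}. Each CI statement is decided wrongly with probability at most $4m\eps_n^2+\eps_n$. There are finitely many statements, and PC is correct when all of them are decided correctly \citep{spirtes}.
\end{proof}

\section{Proof of Theorem~\ref{thm:price} (The Price of Caching)}

\subsection{Part (i): Attaining the Complete-Case Efficiency}

It suffices to prove the claims uniformly over $P\in\Delta_b$ for each fixed $b$, since we can then let $b$ decrease slowly with $n$. Put $\lambda=\sqrt\rho$ and $\delta=n^{-1/2}$. Choose $\eps_n\to0$, with $\eps_n\ge n^{-1/4}$, so slowly that Lemma~\ref{lem:similar} applies to $(\eps_n,\delta)$ for large $n$. As before, the rows are shuffled first and restored at the end.

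\textbf{Step 1: A pilot estimate.} Let $P_0$ be the Euclidean projection onto $\Delta_b$ of the complete-case frequencies in the first $\lceil\eps_nn\rceil$ rows. Let $P_1$ be given by Lemma~\ref{lem:similar}. The vector $u=\sqrt n(P-P_0)$ has norm $O_P(\eps_n^{-1/2})$, so it lies in $\mathcal U$ with probability tending to one. On that event define
\[
Q_n=P_1+\lambda(P-P_0)=P_1+\lambda\delta u,
\]
and otherwise put $Q_n=P$. The imputer does not compute $Q_n$. We have $Q_n-P\to0$ in probability. With probability tending to one, the lemma gives, for all $H\in\cH$,
\begin{equation}\label{eq:scaled}
\Big|\min\{\eps_n^{-1},\sqrt n\,d_H(Q_n)/\lambda\}-\min\{\eps_n^{-1},\sqrt n\,d_H(P)\}\Big|\le\eps_n .
\end{equation}
This proves the implication displayed in the theorem.

\textbf{Step 2: A table from $Q_n$.} Identify tables and laws with their first $|\cX|-1$ coordinates, and let $\Sigma_P$ be the covariance matrix of one multinomial trial. We use the following consequence of the local limit theorem \citep[see][]{carter}. Add independent uniform noise on $[-\frac12,\frac12]$ to each coordinate of a $\mathrm{Multinomial}(N,P)$ vector. The result is within $o(1)$ of $\mathcal N(NP,N\Sigma_P)$ in total variation as $N\to\infty$, uniformly over $\Delta_{b/2}$.

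The remaining rows contain $N$ complete cases, with $N/n\to\rho$ in probability. Add such noise to their table and divide by $N$ to obtain $\check P$. Let $T$ be the coordinatewise rounding of
\[
n\{P_1+\lambda(\check P-P_0)\}.
\]
Given the pilot rows and $N$, this vector is within $o(1)$ in total variation of $\mathcal N\big(nQ_n,(\rho n/N)\,n\Sigma_P\big)$. That law is within $o_P(1)$ of $\mathcal N(nQ_n,n\Sigma_{Q_n})$, because the means agree and $(\rho n/N)\Sigma_{Q_n}^{-1}\Sigma_P\to I$. The latter is within $o(1)$ of a $\mathrm{Multinomial}(n,Q_n)$ vector plus uniform noise. Rounding removes the noise. So the conditional law of $T$ is within $o_P(1)$ of $\mathrm{Multinomial}(n,Q_n)$.

\textbf{Step 3: Filling in.} Complete all rows provisionally from the conditional laws of $P_0$. The provisional table and $T$ both equal $nP+o_P(n)$. For all $x$ and $j$, at least $nb\,\pi(r^j)-o_P(n)$ rows have pattern $r^j$ and are completed as $x$. By Lemma~\ref{lem:edit}, $T$ is reached without overwriting with probability tending to one. Otherwise we return the provisional data.

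The output is exchangeable, so it is within $o(1)$ in total variation of an i.i.d.\ sample from $Q_n$. Consistency follows from $Q_n-P\to0$. If $P\in H$, then $\sqrt n\,d_H(Q_n)\to0$ in probability by \eqref{eq:scaled}, which gives calibration. \qed

\subsection{Part (ii): The Matching Lower Bound}

Write $P_0=\frac12\nu$ for the limit of $P_n$, and put $s^2=\E_\nu W^2>0$ and $e=e(\nu)$. Define
\[
\psi(Q)=\E_Q\Cov_Q(X_1,X_2\mid X_C),\qquad V_n=\sqrt n\,\psi(\hat Q_n)/s .
\]
The functional $\psi$ is smooth near $P_0$. Its influence function at $P_0$ is $X_1W$, which has variance $s^2$. By the delta method, for i.i.d.\ samples from $Q$,
\begin{equation}\label{eq:delta}
V_n-\sqrt n\,\psi(Q)/s\xrightarrow{d}\mathcal N(0,1),
\end{equation}
uniformly over $Q$ in any neighborhoods shrinking to $P_0$.

\textbf{Step 1: A tail bound from the conditional null.} The law
\[
P_n'(x)=P_0(x)\big\{1+t\,x_1\E_\nu(X_2\mid x_C)/\sqrt n\big\}
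\]
satisfies $X_1\indep X_2\mid X_C$, and $\psi$ vanishes on that null. By Lemma~\ref{lem:mix} and \eqref{eq:delta}, the completed data have $V_n\xrightarrow{d}\mathcal N(0,1)$ under $P_n'$.

Now $P_n-P_n'=P_0\cdot tX_1W/\sqrt n$. The conditional mean $\E_{P_0}(X_1W\mid X_r)$ vanishes unless $r_1=r_2=1$. So \eqref{eq:info} gives $\sigma=ts\sqrt e$. Since $V_n$ is a randomized function of the incomplete data, \eqref{eq:np} yields, for either sign and every $z$,
\begin{equation}\label{eq:tail}
\limsup_n\ \Pr\nolimits_{P_n}(\pm V_n>z)\le\Phi(ts\sqrt e-z).
\end{equation}

\textbf{Step 2: The completed data under $P_n$.} The law $P_n$ satisfies $X_1\indep X_C\mid X_2$. By Lemma~\ref{lem:mix}, the completed data are asymptotically an i.i.d.\ sample from a random law $Q_n\sim\mu_n$ in that null, where the supports of $\mu_n$ shrink to $P_0$. Any such $Q$ has $\E_Q(X_1\mid X_{-1})=a+\beta X_2$ for constants $a,\beta$. With $\tau=\sqrt n\,\beta$, we get, uniformly on these supports,
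\[
\sqrt n\,\psi(Q)/s=\tau\,\E_Q\mathrm{Var}_Q(X_2\mid X_C)/s=\tau s\,(1+o(1)).
\]

\textbf{Step 3: The mixing law is bounded.} Suppose that $\mu_n(\tau\ge t\sqrt e+2\xi)\ge c$ along a subsequence, for some $\xi,c>0$. Then \eqref{eq:delta} and \eqref{eq:tail} give
\[
c\,\Phi(ts\sqrt e+s\xi-z)\le\Phi(ts\sqrt e-z)\qquad\text{for all }z.
\]
This is false for large $z$. The same argument applies to $-\tau$, so $|\tau|\le t\sqrt e+o_P(1)$.

\textbf{Step 4: Power.} Let $Q^0\in H_0$ be obtained from $Q$ by setting $\beta=0$, keeping $a$ and the law of $X_{-1}$. For bounded $\tau$ we have $4n\,h(Q,Q^0)^2=\tau^2+o(1)$. Also $4n\,d_{H_0}(P_n)^2\to t^2$, because under $P_n$ the pair $(X_1,X_2)$ has uniform margins and correlation $t/\sqrt n$. This proves the bound on $d_{H_0}(Q_n)$. Applying \eqref{eq:np} to $Q^0$ and $Q$, and integrating over $\mu_n$, proves the bound on power.

\textbf{Step 5: The infimum.} The complete pattern contributes $\rho$ to $e(\nu)$, so $e(\nu)\ge\rho$. Let $X_C$ be uniform and $X_2=\zeta\prod_{j\in C}X_j$, where $\zeta$ is an independent sign with mean $c\in(0,1)$. Then $W=X_2(1-c\zeta)$ and $s^2=1-c^2$. Suppose a pattern contains $X_2$ and omits some variable in $C$. Then $\zeta$ is independent of the observed variables, so the conditional mean of $W$ is $s^2X_2$. Hence $e(\nu)\le\rho+s^2$, which tends to $\rho$ as $c\to1$. \qed

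\section{Proof of Theorem~\ref{thm:barriers} (Two Barriers)}

\subsection{Part (i): Fully Observed Test Variables}

Suppose that such imputers exist. We show that they would yield an estimator more precise than the incomplete data allow.

\textbf{Step 1: Setup.} Let $U$ and $V$ be the indicators of one level of $Y$ and one level of $Z$. Choose a strictly positive null law $P_0$ for which $a(X)=\E(U\mid X)$ is not constant, and put $c(X)=\E(V\mid X)$. Define
\[
w=(U-a(X))(V-c(X)),\qquad g=UV-w-\E_{P_0}UV .
\]
Then $g$ is a function of $(X,Y)$ plus a function of $(X,Z)$. Consequently $\E_{P_0}gw=0$, and the laws $P_{n,t}\propto P_0\exp(tg/\sqrt n)$, for $t\in\{0,1\}$, satisfy the null. Changing $V$ from 0 to 1 changes $g$ by $a(X)$, so $g$ is not a function of $(Y,Z)$. Write $\sigma_g^2=\E_{P_0}g^2$ and $\sigma_w^2=\E_{P_0}w^2$.

\textbf{Step 2: Two statistics.} Let $\psi(Q)=\E_Q[\E_Q(U\mid X)\E_Q(V\mid X)]$, which equals $\E_QUV$ on the null. On the completed data, set
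\[
A_n=\sqrt n\,\{\psi(\hat Q_n)-\psi(P_0)\},\qquad B_n=\sqrt n\,\{\E_{\hat Q_n}UV-\psi(\hat Q_n)\}.
\]
The sum $A_n+B_n$ involves only $Y$ and $Z$, so imputation changes it by $o_P(1)$. Under $P_{n,t}$, therefore,
\[
A_n+B_n\xrightarrow{d}\mathcal N(t\sigma_g^2,\ \sigma_g^2+\sigma_w^2).
\]

The two functionals have influence functions $g$ and $w$ at $P_0$. Consider i.i.d.\ samples from a null law $Q$. The pair $\big(A_n-\sqrt n\{\psi(Q)-\psi(P_0)\},\,B_n\big)$ converges to independent centered normals with variances $\sigma_g^2$ and $\sigma_w^2$, uniformly over $Q$ in neighborhoods shrinking to $P_0$. Averaging over the mixture of Lemma~\ref{lem:mix} gives, for every real $v$,
\[
\E\,e^{iv(A_n+B_n)}=e^{-v^2\sigma_w^2/2}\,\E\,e^{ivA_n}+o(1).
\]
Hence $A_n\xrightarrow{d}\mathcal N(t\sigma_g^2,\sigma_g^2)$ under $P_{n,t}$.

\textbf{Step 3: Contradiction.} The event $A_n>0$ has limiting probability $\Phi(0)$ for $t=0$ and $\Phi(\sigma_g)$ for $t=1$. By \eqref{eq:np} and \eqref{eq:info},
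\[
\sigma_g^2\le q\,\sigma_g^2+(1-q)\,\E_{P_0}\big[\E_{P_0}(g\mid Y,Z)^2\big].
\]
This is false, because $q<1$ and $g$ is not a function of $(Y,Z)$. \qed

\subsection{Part (ii): Logarithmically Many Covariates}

Code all variables as signs, and write $X=(X_1,\dots,X_k)$. Since $2<4/(1+q^2)<4$, we can fix $a$ with $1<2/\log_2\{4/(1+q^2)\}<a<2$. With $k=\lceil a\log_2n\rceil$,
\begin{equation}\label{eq:window}
2^{k/2}/n\to0,\qquad n/2^k\to0,\qquad n^2(1+q^2)^k/4^k\to0 .
\end{equation}

\textbf{Step 1: Two indistinguishable worlds.} Let $X$ be uniform. Given a sign $U$, let $Y$ and $Z$ independently equal $U$ with probability $0.9$. Under $P^\circ$, the sign $U$ is uniform and independent of $X$, so $P^\circ\in H_1$. Under $P^f$, we set $U=f(X)$ for a function $f\colon\{\pm1\}^k\to\{\pm1\}$, so $P^f\in H_2$.

Draw $f$ uniformly, and use the second-moment method \citep{ingster}. We may reveal $U$, since this can only increase total variation distance. The likelihood ratio of one incomplete row against $P^\circ$ is then $1+U\,\E(f(X)\mid R,X_R)$. In terms of Fourier coefficients, the mixture likelihood ratio for $n$ rows has second moment
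\[
\E_{f,f'}\Big(1+\sum_{S\subseteq[k]}q^{|S|}\hat f(S)\hat f'(S)\Big)^n\le\E_{f,f'}\exp\Big(n\sum_Sq^{|S|}\hat f(S)\hat f'(S)\Big),
\]
where $f'$ is an independent copy of $f$. The exponent is linear in each of $f$ and $f'$. Since $\cosh v\le e^{v^2/2}$, replacing their values by independent standard normals can only increase the expectation. The Fourier coefficients then become independent $\mathcal N(0,2^{-k})$ variables. For large $n$ the second moment is thus at most
\[
\prod_S\big(1-n^2q^{2|S|}4^{-k}\big)^{-1/2}\le\exp\{n^2(1+q^2)^k/4^k\},
\]
which tends to one by \eqref{eq:window}. So the incomplete data under $P^\circ$ and under the mixture of the $P^f$ are within $o(1)$ in total variation.

\textbf{Step 2: Two valid tests.} \citet{adk} give a test that uses $O(2^{d/2}/\xi^2)$ samples from a law on $\{\pm1\}^d$ and, with error probability at most $1/3$, distinguishes product laws from laws at total variation distance at least $\xi$ from every product law. Apply it to $(Y,X)$ with $\xi=0.04$, on disjoint batches of rows, and take the majority. By \eqref{eq:window}, both error probabilities of the resulting test $\phi_1$ tend to zero. This is our test of $H_1$. For $H_2$ put
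\[
\phi_2=(1-\phi_1)\cdot1\{\Cov_{\hat Q_n}(Y,Z)\ge0.3\}.
\]
To bound its size, let $Q\in H_2$. If $\Cov_Q(Y,Z)\le0.24$, the indicator vanishes with probability tending to one, uniformly in $Q$. Otherwise $\Cov_Q(Y,\E_Q(Z\mid X))>0.24$. A covariance of two functions bounded by one changes by at most six times the total variation distance between laws. So the law of $(Y,X)$ is at least $0.04$ from every product law, and $\phi_1$ rejects with probability tending to one. In both cases the rejection probability of $\phi_2$ tends to zero.

\textbf{Step 3: One of the tests must reject.} Under $P^\circ$ we have $\E YZ=0.64$ and $\E Y=\E Z=0$. Overwriting $n/10$ rows changes each of the corresponding sample means by at most $0.2$. Hence every completed dataset has sample covariance at least $0.4-o_P(1)$, and $\phi_2=1-\phi_1$ on all of them with probability tending to one.

The number of datasets is odd, so under $P^\circ$ the probabilities that the majority rejects $H_1$ and that it rejects $H_2$ sum to at least $1-o(1)$. The first is a false positive rate at $P^\circ$. By Step~1, the second is within $o(1)$ of the average over $f$ of the false positive rates at $P^f$. One of these rates is therefore at least $1/2-o(1)$. \qed

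\end{document}
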